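\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\eps}{\varepsilon}

\title{Otter's threshold for any number of correlated trees:\\ limits of local multi-graph alignment at large fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local algorithms align sparse random graphs by testing whether rooted neighbourhoods are correlated. For two graphs of large fixed mean degree, such tests have a threshold at edge retention probability $s=\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant. Knowledge of the master graph lowers the threshold to $\alpha$. We prove that no fixed number of further samples lowers it at all. For $s<\sqrt\alpha$ and master degree $\lambda\ge\lambda_0(s)$, the law of $p$ correlated Galton--Watson trees is equivalent to the independent law for every $p$. If also $s>\alpha$, the mutual information between one tree and the others has exact order $p^\beta$, where $\beta=\log(\lambda s)/\log(1/s)$. In this regime, rules that score a tuple of vertices by its tree-like neighbourhoods need $\Omega((\log n)^{1/\beta})$ graphs.
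\end{abstract}

\section{Introduction}

\subsection{Local alignment of several graphs}

Let $G^{(0)}$ be an Erd\H os--R\'enyi graph with $n$ vertices and edge probability $\lambda/n$. Form $p$ samples, each keeping every edge of this \textbf{master graph} independently with probability $s$. We see the samples after independent uniform relabellings, as graphs $\Gamma^{(1)},\dots,\Gamma^{(p)}$. The task is to find the tuples $(v_1,\dots,v_p)$ that represent a single master vertex $v$.

A \textbf{local rule} judges a tuple by the rooted balls around its entries. For fixed $\lambda$, this leads to a question about trees. Write $\GW_\lambda$ for the law of an unlabelled rooted Galton--Watson tree with Poisson$(\lambda)$ offspring. Draw $T_0\sim\GW_\lambda$, and let $T_1,\dots,T_p$ be the root clusters of independent bond percolations on $T_0$ with parameter $s$. Each $T_i$ has law $\nu=\GW_{\lambda s}$. We must distinguish
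\begin{itemize}
\item the joint law $P^{(p)}$ of $(T_1,\dots,T_p)$, which describes a true tuple, from
\item the product law $\nu^{\otimes p}$, which describes a random tuple.
\end{itemize}
A \textbf{one-sided test} is a sequence of events $\mathcal A_h$, depending on the first $h$ generations, with $\nu^{\otimes p}(\mathcal A_h)\to0$ and $\liminf P^{(p)}(\mathcal A_h)>0$.

\subsection{Previous works}

Vassaux and Massouli\'e \cite{VM} studied how much additional graphs help when computation is unrestricted. Their Gaussian threshold decreases like $p^{-1/2}$. In the sparse model they rule out partial alignment when $\lambda s(1-(1-s)^{p-1})<1$. This quantity compares one sample with the union of the others, and it also governs exact alignment at logarithmic degree \cite{AH,RZ}. Ameen and Hajek \cite{AH2} obtain further converses by revealing the alignment of all graphs but one.

For two graphs, the reduction to trees was developed in \cite{GM,GLM}. Ganassali, Massouli\'e and Semerjian \cite{GMS} proved that one-sided tests do not exist if $s^2\le\alpha$, and do exist if $s^2>\alpha$ and $\lambda$ is large. The same threshold appears for subgraph counting \cite{MWXY}, for fast tree tests \cite{CWY} and in low-degree lower bounds \cite{DDL}. Without computational limits, partial alignment of two graphs needs only $\lambda s^2>1$ \cite{DD}.

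Maier and Massouli\'e \cite{MM} allowed two retention probabilities $s,s'\le1$. They showed that tests do not exist if $ss'\le\alpha$, and do exist if $ss'>\alpha$ and $\lambda$ is large. So if $p-1$ trees were already aligned, the last could be tested against their union when
\begin{equation}\label{naive}
s\big(1-(1-s)^{p-1}\big)>\alpha .
\end{equation}
This is the local counterpart of the condition in \cite{VM}. It suggests a threshold that falls from $\sqrt\alpha$ to $\alpha$ as $p$ grows. In the Gaussian model, on the other hand, Even and Ganassali \cite{EG} give low-degree evidence that extra graphs gain at most logarithmic factors. To our knowledge, the tree threshold was not determined in the published literature for any $p\ge3$.

\subsection{Contributions}

Our main result is that the threshold does not move.

\begin{theorem}\label{main}
For each $0<s<\sqrt\alpha$ there is $\lambda_0(s)$ such that, for every $\lambda\ge\lambda_0(s)$ and every $p\ge2$, the laws $P^{(p)}$ and $\nu^{\otimes p}$ are mutually absolutely continuous. In particular, no one-sided test exists.
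\end{theorem}

The trees are observed to infinite depth, and $\lambda_0$ does not depend on $p$. The constant $\sqrt\alpha$ is optimal for every $p$, since above it the test of \cite{GMS} applies to two of the trees.

We can also measure what the extra samples contribute. Put
\[
I_p=I(T_1;T_2,\dots,T_p),\qquad \beta=\frac{\log(\lambda s)}{\log(1/s)},
\]
where $I$ denotes mutual information.

\begin{theorem}\label{info}
Let $\alpha<s<\sqrt\alpha$, and let $\lambda$ be large enough in terms of $s$. There are $c,C>0$, depending on $s$ and $\lambda$, such that $cp^\beta\le I_p\le Cp^\beta$ for all $p\ge2$.
\end{theorem}

At large degree there are therefore three phases. For $s\le\alpha$, $I_p$ is bounded in $p$ \cite{MM}. For $s>\sqrt\alpha$, already $I_2=\infty$ \cite{GMS}. In between, $I_p$ is finite and grows polynomially.

We now return to graphs. Let $B_i(u)$ be the unlabelled rooted ball of radius $h$ around $u$ in $\Gamma^{(i)}$, and let $\psi$ be any real function of $p$ such balls. The \textbf{rank} of a master vertex $v$ is the number of vertices $u$ of $\Gamma^{(1)}$ with
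\[
\psi\big(B_1(u),B_2(v_2),\dots,B_p(v_p)\big)\ge\psi\big(B_1(v_1),B_2(v_2),\dots,B_p(v_p)\big).
\]

\begin{theorem}\label{graph}
Fix $s,\lambda$ as in Theorem \ref{info}. Let $p$, $\psi$ and $h\le\log n/(10\log\lambda)$ depend arbitrarily on $n$. For a uniform master vertex $v$,
\[
\Pb\big(\operatorname{rank}(v)\le\sqrt n\big)\le \frac{C(s,\lambda)\,p^\beta}{\log n}+o(1).
\]
\end{theorem}

Thus, with $o((\log n)^{1/\beta})$ graphs, a local score cannot complete a true tuple even when it is given all entries but one.

The proof for two trees is an exact second moment computation, which cannot extend to three. Indeed, the event that all $p$ roots have degree $k$ has probability $e^{O(k)}/k!$ under $P^{(p)}$, and $e^{O(k)}/k!^p$ under $\nu^{\otimes p}$. Every moment of the likelihood ratio of order larger than
\[
q=p/(p-1)
\]
is therefore infinite, even at depth one. We work at exactly this exponent. Our framework also gives a bound valid at every degree. Let $L_h$ be the likelihood ratio of the first $h$ generations of the $p$ trees.

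\begin{theorem}\label{universal}
For all $\lambda>0$, $0<s<1$, $p\ge2$ and $h\ge0$,
\[
\E_{\nu^{\otimes p}}[L_h^{\,q}]\le\sum_\tau s^{q\,e(\tau)},
\]
where $\tau$ ranges over finite unlabelled rooted trees and $e(\tau)$ counts edges. Hence $P^{(p)}\ll\nu^{\otimes p}$ whenever $s\le\alpha^{1-1/p}$.
\end{theorem}

Theorem \ref{main} leaves open the degrees below $\lambda_0(s)$ and the point $s=\sqrt\alpha$. Theorem \ref{graph} concerns local scores. It does not cover all polynomial-time algorithms, and we do not prove a matching positive result for graphs.

\subsection{Structure of the paper and notation}

Section \ref{frame} bounds a likelihood ratio for $p$ samples by a norm of a kernel in two variables. Section \ref{moderate} estimates this norm for $p=O(\log\lambda)$, up to depth $\lambda^{1/10}$. Section \ref{deep} removes the restrictions on depth and on $p$. Section \ref{conseq} proves Theorems \ref{info} and \ref{graph}. Three technical estimates are proved in the appendices.

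A finite rooted tree $\tau$ has $|\tau|$ vertices and height $\hgt(\tau)$. By Otter \cite{Otter}, the series $\cO(x)=\sum_\tau x^{|\tau|}$ has radius of convergence $\alpha$, and
\begin{equation}\label{otter}
\cO(x)=x\prod_\tau(1-x^{|\tau|})^{-1},\qquad \cO(\alpha)=1 .
\end{equation}
In particular, at most $\alpha^{-k}$ trees have $k$ or fewer vertices. We write $[p]=\{1,\dots,p\}$. We use the three-lines theorem and the linear and multilinear Riesz--Thorin theorems \cite{BL}. Interpolation from $L^1$ to $L^2$ with parameter $2/p$ gives $L^q$.

\section{Conditionally independent observations}\label{frame}

\subsection{Weighted norms of kernels}

Let $X,X'$ be independent with the same law. A \textbf{kernel} is a complex function of $(X,X')$. For $p\ge3$ and $2\le r\le3$, define
\[
\|K\|_{p,r}=\inf_{v,w}\Big(\E\big[|K(X,X')|^p\,(v(X)w(X'))^{1-p/r}\big]\Big)^{1/p},
\]
where $v,w$ range over positive functions of mean at most one. This is a change of density in the style of Maurey \cite{Maurey}. The weights discount rare values of $X$.

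\begin{lemma}\label{norm}
\begin{enumerate}
\item[(i)] $\|\cdot\|_{p,r}$ is a countably subadditive norm, possibly infinite, and is monotone in $|K|$.
\item[(ii)] Conditional expectation with respect to a $\sigma$-field $\mathcal F\otimes\mathcal F$ does not increase it. In particular, it is unchanged by enlarging the probability space.
\item[(iii)] On a product space, $\|K\otimes K'\|_{p,r}\le\|K\|_{p,r}\|K'\|_{p,r}$.
\item[(iv)] $\|K\|_2\le\|K\|_{p,2}\le\|K\|_{p,r}\le\|K\|_p$, and $\|f\otimes f\|_{p,r}\le\|f\|_r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $(k,v,w)\mapsto|k|^p(vw)^{1-p/r}$ has epigraph $\{|k|\le t^{1/p}(vw)^{1/r-1/p}\}$. The three exponents on the right sum to at most one, so the function is convex. Jensen's inequality gives (i) and (ii), and product weights give (iii). The four claims in (iv) follow, in order, from H\"older's inequality, from raising the weights to a power at most one, from $v=w=1$, and from $v=w\propto|f|^r+\eps$ with $\eps\downarrow0$.
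\end{proof}

\subsection{From kernels to likelihood ratios}

Suppose that, given $X=x$, we observe $p$ independent variables with density $k_x\in L^2(\nu)$. Set
\[
L=\E[k_X^{\otimes p}],\qquad K(x,y)=\langle k_x,k_y\rangle .
\]
Let $\bar k_x$ be the conditional expectation of $k_x$ given some fixed $\sigma$-field, and define $\bar L,\bar K$ accordingly.

\begin{lemma}\label{mixture}
For $p\ge3$,
\[
\|L\|_q\le\|K\|_{p,2},\qquad
\|L-\bar L\|_q\le8\,\|K-\bar K\|_{p,2}^{1/p}\,\|K+\bar K\|_{p,2}^{1-1/p}.
\]
\end{lemma}

\begin{proof}
For a symmetric kernel we may take equal weights: replace both by $\sqrt{vw}$ and use Cauchy--Schwarz. We may also assume that $v$ is bounded below. Put $L_z=\E[v(X)^{1-pz/2}k_X^{\otimes p}]$, so that $L_{2/p}=L$. If $\Re z=0$, then $\|L_z\|_1\le1$. If $\Re z=1$, then
\[
\|L_z\|_2^2\le\E\big[K^p(v(X)v(X'))^{1-p/2}\big].
\]
The three-lines theorem gives the first bound.

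For $L_z-\bar L_z$, the $L^1$ bound is $2$, and $K^p$ is replaced by $|K^p-\bar K^p|\le p|K-\bar K|(K+\bar K)^{p-1}$. Take for $v$ the average of nearly optimal weights for $K-\bar K$ and $K+\bar K$. By H\"older's inequality, the squared $L^2$ norm is then at most $p2^{p}\|K-\bar K\|_{p,2}\|K+\bar K\|_{p,2}^{p-1}$. Interpolate again.
\end{proof}

\subsection{Applying the framework to trees}

Let $N$ be a Poisson process of trees with intensity $\Lambda\GW_\lambda$, and let $J_m$ denote its multiple Wiener--It\^o integrals (Appendix \ref{poisson}). Given a real orthonormal family $(f_\sigma)$ and a multi-index $\gamma$ with $|\gamma|=m$, set
\[
F^\Lambda_\gamma=(\Lambda^m\gamma!)^{-1/2}J_m\Big(\bigotimes_\sigma f_\sigma^{\otimes\gamma_\sigma}\Big).
\]
These functions are orthonormal. A tree with law $\GW_\lambda$ is the Poisson process of its root subtrees, with $\Lambda=\lambda$. We may thus define $f_\tau=F^\lambda_\gamma$ recursively, where $\gamma$ lists the root subtrees of $\tau$ with their multiplicities.

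This is the basis of \cite{GMS,MM}. The functions with $\hgt(\tau)\le h$ form an orthonormal basis for the first $h$ generations. If $\tilde f_\tau$ is the corresponding basis for $\nu$, then
\begin{equation}\label{thin}
\E[\tilde f_\tau(T_1)\mid T_0]=s^{e(\tau)/2}f_\tau(T_0).
\end{equation}
Take $X=T_0$ and observe $h$ generations of each sample. Each $k_x$ then has finite support, and Parseval's identity gives the kernel
\[
K_h=\sum_{\hgt(\tau)\le h}s^{e(\tau)}f_\tau\otimes f_\tau .
\]

\begin{proof}[Proof of Theorem \ref{universal}]
For $p=2$ we have $\|L_h\|_2^2=\|K_h\|_2^2$. Let $p\ge3$, and assume that $Z=\sum_{\hgt(\tau)\le h} s^{qe(\tau)}$ is finite. Put $a_\tau=s^{qe(\tau)}/Z$, $v=\sum a_\tau f_\tau^2$, and
\[
H_z=(v\otimes v)^{(z-1)/2}\sum_{\hgt(\tau)\le h} a_\tau^{1-z/2}f_\tau\otimes f_\tau .
\]
For $\Re z=0$, Cauchy--Schwarz gives $|H_z|\le1$. For $\Re z=1$, orthonormality gives $\|H_z\|_2=1$. Hence $\|H_{2/p}\|_p\le1$, so $\|K_h\|_{p,2}\le Z^{1/q}$. Lemma \ref{mixture} gives the inequality. If $s^q\le\alpha$, the martingale $(L_h)$ is bounded in $L^q$ by \eqref{otter}, which implies absolute continuity.
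\end{proof}

To go further we use the recursive form of $K_h$. Define
\[
\Phi_m^\Lambda(K)=\frac{(J_m\otimes J_m)(K^{\otimes m})}{m!\,\Lambda^m},
\]
a kernel in two independent Poisson processes. If $K=\sum\rho_\sigma f_\sigma\otimes f_\sigma$, then
\begin{equation}\label{diag}
\Phi_m^\Lambda(K)=\sum_{|\gamma|=m}\rho^\gamma\,F_\gamma^\Lambda\otimes F_\gamma^\Lambda .
\end{equation}
In particular, $K_{h+1}=\sum_m\Phi_m^\lambda(sK_h)$.

\begin{lemma}\label{split}
Let $K=\sum_bK^b$ be a finite sum, and let $a_b>0$ sum to one. In the multilinear expansion of $\sum_m\Phi^\Lambda_m(K)$, the part of degree $m_b$ in each $K^b$ has norm at most
\[
\prod_b\big\|\Phi_{m_b}^{a_b\Lambda}(K^b/a_b)\big\|_{p,r}.
\]
Moreover, $\|\Phi_m^\Lambda(K)\|_{p,r}\le\big(e\|\Phi_1^{\Lambda/m}(K)\|_{p,r}\big)^m$ for $m\ge1$.
\end{lemma}

\begin{proof}
Colour the points of both processes independently, using colour $b$ with probability $a_b$. By \eqref{colour}, the part in question is the conditional expectation of $\bigotimes_b\Phi_{m_b}^{a_b\Lambda}(K^b/a_b)$ given the uncoloured processes. Apply Lemma \ref{norm}(ii) and (iii). Similarly, with $m$ equally likely colours, $\Phi_m^\Lambda(K)$ is $m^m/m!$ times the conditional expectation of $\Phi_1^{\Lambda/m}(K)^{\otimes m}$.
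\end{proof}

\section{The tree model at moderate depth}\label{moderate}

Theorem \ref{universal} gives absolute continuity for all $p$ when $s\le\alpha$. We therefore fix
\[
\alpha<s<s_1<s_2<s_3<\sqrt\alpha .
\]
Choose $0<\eta\le1/12$ with $5^{8\eta}s_2\le s_3$, and define $r$ by $1/r=1/2-\eta$. Set
\[
p_0=\lceil4\log\lambda\rceil,\qquad D=\lambda^{1/4},\qquad k_1=\lfloor(\log\log\lambda)^2\rfloor .
\]
In Sections \ref{moderate} and \ref{deep}, $\lambda$ is large in terms of $s$. Constants $c,C$ depend only on $s$ unless stated otherwise. All $o(1)$ terms refer to $\lambda\to\infty$, uniformly over $3\le p\le p_0$.

\begin{proposition}\label{finite}
There is $\zeta=\zeta(s)<1$ such that the following hold for $3\le p\le p_0$ and $h\le h'\le\lambda^{1/10}$.
\begin{enumerate}
\item[(a)] With retention probability $s$ or $s_1$, we have $\|L_h\|_q\le\lambda$ and $\|L_{h'}-L_h\|_q\le\lambda e^{-ch/p}$.
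\item[(b)] With retention probability $s$, we have $s^{p-1}\|L_h\|_q\le\zeta$.
\end{enumerate}
\end{proposition}

The quantity in (b) will be the contraction factor in Section \ref{deep}.

\subsection{Three estimates}

The first estimate says that averaging over many children nearly replaces the weighted norm by the $L^2$ norm, which we know exactly.

\begin{lemma}\label{first}
For every $\Lambda>0$, $\|\Phi_1^\Lambda(K)\|_{p,2}\le Cp\|K\|_{p,2}$. If $\Lambda\ge p$, then
\[
\|\Phi_1^\Lambda(K)\|_{p,r}\le Cp\|K\|_2+Cp^2\Lambda^{-\eta/12}\|K\|_{p,r}.
\]
\end{lemma}

The second says that small subtrees behave almost like Gaussian coordinates.

\begin{lemma}\label{small}
Let $\lambda/10\le\Lambda\le\lambda$ and $m\le D$. Let $\gamma$ and $\rho$ be supported on trees with at most $k_1$ vertices.
\begin{enumerate}
\item[(a)] If $|\gamma|=m$, then $\|F_\gamma^\Lambda\|_4\le5^{\sum\gamma_\sigma|\sigma|}$.
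\item[(b)] If all $|\rho_\sigma|\le1/(2p)$, then
$\big\|\Phi_m^\Lambda\big(\sum\rho_\sigma f_\sigma\otimes f_\sigma\big)\big\|_p\le2\exp\big(2p\sum|\rho_\sigma|^2\big)$.
\end{enumerate}
\end{lemma}

The third supplies a precise constant when $p$ is bounded. Let $Q_j=\sum_{e(\tau)=j}f_\tau\otimes f_\tau$.

\begin{lemma}\label{gauss}
Fix $p\ge3$. Suppose there is $M<\infty$ with $\limsup_{\lambda\to\infty}\|Q_j\|_{p,2}\le Ms_2^{-j}$ for all $j$. Then
\[
\limsup_{k\to\infty}\limsup_{\lambda\to\infty}\Big\|\sum_{j\le k}s^jQ_j\Big\|_{p,2}\le\big(\cO(s^2)/s^2\big)^{(p-1)/2}.
\]
\end{lemma}

\subsection{Trees of bounded degree}

Call $\tau$ \textbf{tame} if no vertex has more than $D$ children. Let $Q_{h,j}$ be the sum of $f_\tau\otimes f_\tau$ over tame trees with $j$ edges and height at most $h$. The polynomials $K_h^\circ(z)=\sum_jz^jQ_{h,j}$ satisfy
\[
K_{h+1}^\circ(z)=\sum_{m\le D}\Phi_m^\lambda\big(zK_h^\circ(z)\big).
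\]

\begin{proposition}\label{tame}
There are $\kappa<1$ and $C_*$, depending only on $s$, such that for all $h,j$ and $3\le p\le p_0$,
\[
\|Q_{h,j}\|_{p,r}\le M_p\,s_2^{-j},\qquad M_p=\exp(C_*p^\kappa)=\lambda^{o(1)}.
\]
\end{proposition}

\begin{proof}
By Cauchy's formula it suffices to prove $\|K_h^\circ(z)\|_{p,r}\le M_p$ for complex $|z|\le s_2$. We use induction on $h$, starting from $K_0^\circ=1$.

Let $k_0$ be the least integer with $ps_3^{k_0}\le1/40$, so that $k_0\le k_1$. Since $\alpha<s_3<\sqrt\alpha$, \eqref{otter} gives, for some $\kappa<1$,
\begin{equation}\label{balance}
\sum_{|\sigma|\le k_0}s_3^{|\sigma|}+p\sum_{|\sigma|>k_0}s_3^{2|\sigma|}
\le(s_3^{-k_0}+p)(s_3^2/\alpha)^{k_0}\le Cp^\kappa .
\end{equation}
Write $zK_h^\circ(z)=K^1+K^2+K^3$, separating trees with $|\sigma|\le k_0$, with $k_0<|\sigma|\le k_1$, and with $|\sigma|>k_1$. Apply Lemma \ref{split} with proportions $(a_1,a_2,a_3)=(0.8,0.1,0.1)$. This gives
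\[
\|K_{h+1}^\circ(z)\|_{p,r}\le S_1S_2S_3,\qquad S_b=\sum_{m\le D}\|\Phi_m^{a_b\lambda}(K^b/a_b)\|_{p,r}.
\]

For $S_1$, use \eqref{diag}, Lemma \ref{norm}(iv), the inequality $\|F_\gamma\|_r\le\|F_\gamma\|_4^{4\eta}$ and Lemma \ref{small}(a). They yield
\[
S_1\le\prod_{|\sigma|\le k_0}\big(1-s_3^{|\sigma|}/0.8\big)^{-1}\le\exp(Cp^\kappa).
\]
For $S_2$, apply Lemma \ref{small}(b) to $20K^2$. Since $\Phi_m(10K^2)=2^{-m}\Phi_m(20K^2)$, \eqref{balance} gives $S_2\le4\exp(Cp^\kappa)$.

Finally, $p\|K^3\|_2\le p(s_2^2/\alpha)^{k_1/2}=o(1)$. The induction hypothesis and \eqref{moments} give
\[
\|K^3\|_{p,r}\le M_p+\sum_{|\sigma|\le k_1}\|f_\sigma\|_r^2=\lambda^{o(1)}.
\]
By Lemma \ref{first}, $\|\Phi_1^\Lambda(10K^3)\|_{p,r}=o(1)$ uniformly over $\Lambda\ge\sqrt\lambda$. The last part of Lemma \ref{split} then gives $S_3\le2$. The bounds on $S_1$ and $S_2$ do not involve $C_*$, so the induction closes for a suitable $C_*$.
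\end{proof}

\subsection{Adding the remaining trees}

\begin{proof}[Proof of Proposition \ref{finite}]
Let $z\in\{s,s_1\}$ be the retention probability, and put $W_h=K_h-K_h^\circ(z)$. Write $zK_h=K'+K''+zW_h$, where $K'$ is the part of $zK_h^\circ(z)$ coming from trees with at most $\frac1{10}\log\lambda$ vertices. There are at most $\lambda^{1/8}$ such trees. Proposition \ref{tame} gives $\|K''\|_{p,2}\le\lambda^{-c}$.

The coefficients of $K'/0.8$ are at most $0.73$. By \eqref{diag} and Lemma \ref{norm}(iv), for every $m$,
\[
\|\Phi_m^{0.8\lambda}(K'/0.8)\|_{p,2}\le0.9^m(1-0.73/0.9)^{-\lambda^{1/8}}\le0.9^me^{2\lambda^{1/8}}.
\]
By Lemmas \ref{split} and \ref{first}, the part of $K_{h+1}$ of degrees $(m_1,m_2,m_3)$ in $(K',K'',zW_h)$ has $(p,2)$-norm at most
\[
e^{2\lambda^{1/8}}\,0.9^{m_1+m_2}\,\big(Cp\|W_h\|_{p,2}\big)^{m_3}.
\]
The parts with $m_3=0$ and $m_1+m_2\le D$ make up $K^\circ_{h+1}(z)$. Summing the others, we obtain
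\[
\|W_{h+1}\|_{p,2}\le e^{3\lambda^{1/8}}\big(e^{-cD}+\|W_h\|_{p,2}\big)
\]
as long as $Cp\|W_h\|_{p,2}\le1/2$. Since $W_0=0$ and $\frac1{10}+\frac18<\frac14$, it follows that $\|W_h\|_{p,2}\le e^{-cD/2}$ for all $h\le\lambda^{1/10}$.

Now $Q_{h',j}=Q_{h,j}$ for $j\le h$. Hence $\|K_h\|_{p,2}\le CM_p$ and $\|K_{h'}-K_h\|_{p,2}\le CM_pe^{-ch}$. Lemma \ref{mixture} proves (a).

Since $\kappa<1$, we have $s^{p-1}CM_p\le1/2$ once $p$ exceeds a constant depending on $s$. This proves (b) for all but finitely many $p$. For those, note that $\|L_h\|_q$ increases with $h$, so we may take $h=\lfloor\lambda^{1/10}\rfloor$. For each fixed $j$ we then have $Q_{h,j}=Q_j$ once $\lambda$ is large. Proposition \ref{tame} and Lemmas \ref{mixture} and \ref{gauss} give
\[
\limsup_{\lambda\to\infty}s^{p-1}\|L_h\|_q\le\cO(s^2)^{(p-1)/2}<1 .\qedhere
\]
\end{proof}

\section{Unbounded depth: proof of Theorem \ref{main}}\label{deep}

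The bound on $W_h$ deteriorates with depth. We now work with the samples themselves, where we can exploit the fact that an edge belongs to all of them with probability only $s^p$.

\subsection{A recursion for the joint law}

Write $\mu=\lambda s$. We identify a measure with its density with respect to the relevant product law. Let $P_h=L_h\nu^{\otimes p}$, and let $P_h^A$ be its marginal on the coordinates $A\subseteq[p]$. Under $P_h$, the trees continue independently below generation $h$.

Gluing trees at their roots, coordinate by coordinate, defines a commutative convolution $*$. Its unit $\delta$ is the point mass at the tuple of single vertices. Let $\delta_{i,x}$ be the point mass at the tuple whose $i$th root has the single subtree $x$ and whose other roots have no children. For a measure $\omega$ on tuples indexed by $A$, put
\[
\cC_A(\omega)=\int\mathop{*}_{i\in A}(\delta_{i,x_i}-\delta)\,\omega(dx).
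\]
The master root has Poisson$(\lambda)$ children, and each appears in each sample with probability $s$. Expanding the compound Poisson formula gives
\begin{equation}\label{rec}
P_{h+1}=\nu^{\otimes p}*\exp_*\Big(\lambda\sum_{|A|\ge2}s^{|A|}\cC_A(P_h^A)\Big),
\end{equation}
with convergence in total variation. The factor $\nu^{\otimes p}$ collects the terms with $|A|=1$.

Let $\Theta$ percolate each tree with parameter $\varrho=s/s_1$. Then $P_h=\Theta P_h^+$, where $P_h^+$ is the corresponding measure for retention probability $s_1$.

\begin{lemma}\label{wick}
For all $m\ge1$ and all measures $\omega_1,\dots,\omega_m,F$ with densities in $L^q$,
\[
\frac1{m!}\big\|\cC_{A_1}(\omega_1)*\dots*\cC_{A_m}(\omega_m)*\Theta F\big\|_q\le C^{p(m+1)}\|F\|_q\prod_j\|\omega_j\|_q .
\]
\end{lemma}

\begin{proof}
The convolution is a linear function of $\omega_1\otimes\dots\otimes\omega_m\otimes F$, and this linear map is a tensor product over the $p$ coordinates. Its norm on $L^1$ is at most $2^{pm}$.

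For $L^2$, consider a coordinate that belongs to $j\le m$ of the sets. Percolation away from the root is a contraction. Percolation at the root preserves the order $k$ of the Wiener--It\^o chaos and multiplies squared norms by $\varrho^k$. By \eqref{mecke}, convolving with the $j$ compensated children sends order $k$ to order $k+j$, and multiplies squared norms by at most $\mu^{-j}(k+j)!/k!$. Different orders are orthogonal, so the squared norm in this coordinate is at most
\[
\sup_k\varrho^k\frac{(k+j)!}{k!}\le j!\,(1-\varrho)^{-j-1}.
\]
The norm on $L^2$ is thus at most $m!^{p/2}C^{p(m+1)}$. Interpolation with parameter $2/p$ leaves exactly one factor $m!$.
\end{proof}

\subsection{The linearised recursion}

Put $\ell=\log\lambda$, $R_0=\lceil\ell^3\rceil$ and $R=\lceil\ell^9\rceil$. For $3\le p\le p_0$, define
\[
\mathcal S(\omega,F)=\lambda s^p\,\cC_{[p]}(\omega)*F,\qquad \cT\omega=\mathcal S(\omega,P_{R+1}),\qquad\cT_0\omega=\mathcal S(\omega,P_{R_0}).
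\]

\begin{proposition}\label{linear}
As operators on $L^q$, $\sum_{j\ge0}\|\cT^j\|\le\exp(\ell^5)$.
\end{proposition}

\begin{proof}
Lemma \ref{wick} and Proposition \ref{finite}(a) give
\begin{equation}\label{crude}
\|\cT\|\le\lambda^C,\qquad\|\cT-\cT_0\|\le\lambda^Ce^{-c\ell^2}.
\end{equation}
Let $E_i^k$ be conditional expectation under $\nu^{\otimes p}$, given the first $k$ generations of tree $i$ and the whole of the other trees. Set $\cD_k=\bigcap_i\ker E_i^k$. Thus a measure lies in $\cD_k$ if truncating any one tree at generation $k$ sends it to zero. These spaces decrease with $k$. Truncation commutes with gluing, so $\mathcal S(\cdot,F)$ maps every measure into $\cD_0$, and maps $\cD_k$ into $\cD_{k+1}$.

Let $\omega\in\cD_{R_0}$, and let $F$ depend on the first $R_0$ generations. All proper marginals of $\omega$ vanish, so the terms of $\cC_{[p]}(\omega)$ involving $-\delta$ disappear. By Mecke's formula, $\mathcal S(\omega,F)$ has density
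\[
\lambda s^p\mu^{-p}\sum_x\omega(x)F(T-x).
\]
Here $x$ selects one root subtree in each tree, and $T-x$ is what remains after deleting them.

The summands are orthogonal. Indeed, suppose that $x$ and $x'$ select different children in tree $i$. The part of $x_i$ below its own generation $R_0$ enters the product of the two summands only through $\omega(x)$, and integrating it out gives zero. Consequently
\[
\|\mathcal S(\omega,F)\|_1\le\lambda s^p\|\omega\|_1\|F\|_1,\qquad
\|\mathcal S(\omega,F)\|_2=\lambda s^p\mu^{-p/2}\|\omega\|_2\|F\|_2 .
\]
The projection $\Pi=\prod_i(\mathrm{Id}-E_i^{R_0})$ onto $\cD_{R_0}$ has norm at most $2^p$ on $L^1$ and $L^2$. Apply multilinear interpolation to
\[
(\omega,F_1,\dots,F_j)\longmapsto\mathcal S\big(\cdots\mathcal S(\Pi\omega,F_1)\cdots,F_j\big),
\]
and then take every $F_i=P_{R_0}$. Since $\lambda s^p\mu^{-1}=s^{p-1}$, Proposition \ref{finite}(b) yields
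\[
\|\cT_0^j\omega\|_q\le2^p\big(s^{p-1}\|L_{R_0}\|_q\big)^j\|\omega\|_q\le2^p\zeta^j\|\omega\|_q\qquad(\omega\in\cD_{R_0}).
\]
Equip $\cD_{R_0}$ with the norm $\sup_j\zeta^{-j}\|\cT_0^j\omega\|_q$, which is within a factor $2^p$ of the $L^q$ norm. In this norm, \eqref{crude} bounds $\cT$ by $\zeta+2^p\lambda^Ce^{-c\ell^2}\le(1+\zeta)/2$. Finally, $\cT^{R_0+1}$ maps into $\cD_{R_0}$. The sum is therefore at most $\lambda^{CR_0}\le\exp(\ell^5)$.
\end{proof}

\begin{proposition}\label{few}
For every $2\le p\le p_0$, $\sup_h\|L_h\|_q<\infty$.
\end{proposition}

\begin{proof}
Put $B=e^{\ell^5}$ and $\eps_p=B^{2p}e^{-\ell^7}$, so that $\eps_p\le e^{-\ell^7/2}$. We show by induction on $p$ that $\Delta_h=P_h-P_R$ satisfies $\|\Delta_h\|_q\le\eps_p$ for all $h\ge R$. For $p=2$,
\[
\|\Delta_h\|_2^2=\|K_h\|_2^2-\|K_R\|_2^2\le\sum_{e(\tau)>R}s^{2e(\tau)}\le e^{-cR}.
\]

Let $p\ge3$. By \eqref{rec},
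\[
P_{h+1}=P_{R+1}*\exp_*\Big(\lambda\sum_{|A|\ge2}s^{|A|}\cC_A(\Delta_h^A)\Big).
\]
Write this as $\Delta_{h+1}=\cT\Delta_h+U_h$. The remainder $U_h$ consists of $P_{R+1}-P_R$, the linear terms with $A\ne[p]$, and all terms of order at least two.

The exponent $p/(p-1)$ decreases with $p$, so the induction hypothesis gives $\|\Delta_h^A\|_q\le\eps_{p-1}$ for $A\ne[p]$. If also $\|\Delta_h\|_q\le\eps_p$, then Proposition \ref{finite}(a) and Lemma \ref{wick} give
\[
\|U_h\|_q\le e^{-\ell^7}+\lambda^C\eps_{p-1}+\sum_{m\ge2}\lambda^{C(m+1)}\eps_p^m\le\eps_p/B .
\]
Since $\Delta_R=0$, we have $\Delta_{h+1}=\sum_{j=0}^{h-R}\cT^jU_{h-j}$. Proposition \ref{linear} and induction on $h$ finish the proof.
\end{proof}

\subsection{Any number of trees}\label{anyp}

The choice of $p_0$ ensures that $\lambda s^{p_0}<1$. As a result, only finitely many master vertices are seen by more than $p_0$ samples.

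\begin{proof}[Proof of Theorem \ref{main}]
We first prove $P^{(p)}\ll\nu^{\otimes p}$. By Theorem \ref{universal} and Proposition \ref{few}, we may assume $s>\alpha$ and $p>p_0$.

For a vertex $u$ of $T_0$, let $S_u=\{i:u\in T_i\}$. Call $u$ \textbf{crowded} if $|S_u|>p_0$. Let $\xi$ be the tree formed by the crowded vertices and their children, each marked by its set $S_u$. Its \textbf{frontier} consists of its vertices that are not crowded. Let $\xi_i$ be the part of $\xi$ lying in $T_i$, with marks recording only which vertices are in the frontier.

A vertex of $T_i$ in generation $j$ is crowded with probability at most $(ps^j)^{p_0}$. Hence
\begin{equation}\label{size}
\E|\xi_i|\le1+\sum_{j\ge0}(\lambda s)^{j+1}\min\{1,(ps^j)^{p_0}\}\le C(s,\lambda)\,p^\beta .
\end{equation}
So $\xi$ is almost surely finite, and takes countably many values.

Condition on one such value. The tuples of subtrees hanging from the frontier vertices are independent, with laws $P^{(|S_u|)}$. Each is absolutely continuous with respect to the product of its marginals, since $|S_u|\le p_0$. The conditional law of $(T_1,\dots,T_p)$ therefore has the same property. Its marginals are absolutely continuous with respect to $\nu$, because we conditioned on an event of positive probability. Summing over $\xi$ gives $P^{(p)}\ll\nu^{\otimes p}$.

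For the converse, condition on the event that no edge at the master root belongs to two samples. This event has positive probability. The trees are then independent, and each differs from $\nu$ only in the mean of its root degree. Their joint law is thus equivalent to $\nu^{\otimes p}$, and $\nu^{\otimes p}\ll P^{(p)}$.
\end{proof}

\section{Information and alignment: proofs of Theorems \ref{info} and \ref{graph}}\label{conseq}

Constants may now depend on $s$ and $\lambda$. Write $\mathrm{TC}$ for total correlation, the relative entropy of a joint law with respect to the product of its marginals. Set $\mathsf D_p=\mathrm{TC}(T_1,\dots,T_p)$, with $\mathsf D_0=\mathsf D_1=0$. The chain rule gives $\mathsf D_p=\sum_{j=2}^pI_j$, and $I_j$ increases with $j$. Thus
\begin{equation}\label{sandwich}
\mathsf D_p/p\le I_p\le\mathsf D_{2p}/p .
\end{equation}

\begin{proof}[Proof of Theorem \ref{info}]
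\emph{Upper bound.} Proposition \ref{few} gives $\mathsf D_{p_0}<\infty$. For $p>p_0$, with $\xi$ as in Section \ref{anyp}, convexity of relative entropy gives
\[
\mathsf D_p\le\mathrm{TC}(T_1,\dots,T_p\mid\xi)+\sum_iI(T_i;\xi).
\]
By data processing, the first term is at most $\E\sum_{u}\mathsf D_{|S_u|}\le\mathsf D_{p_0}\sum_i\E|\xi_i|$, where $u$ ranges over the frontier. The conditional law of $T_i$ depends on $\xi$ only through $\xi_i$, which has a prefix code with three bits per vertex. So $I(T_i;\xi)\le3\E|\xi_i|$. By \eqref{size}, $\mathsf D_p\le Cp^{1+\beta}$, and \eqref{sandwich} applies.

\emph{Lower bound.} We adapt the amplification argument of \cite{GMS}. Let $M$ be the degree of the master root. Let $\tilde T_i$ be the ordered list of $M$ entries that records, for each master child, its subtree in $T_i$ or its absence. Given $M$, the rows of this array are independent, and so are the presence indicators. Therefore
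\[
\mathrm{TC}(\tilde T_1,\dots,\tilde T_p)\ge\lambda\,\E\,\mathsf D_{\mathrm{Bin}(p,s)} .
\]
Given $T_i$ and $M$, there are at most $M!$ possible lists. Passing from $\tilde T_i$ to $T_i$ thus lowers the total correlation by at most $C_1=H(M)+\E\log M!$, where $H$ is entropy. This is immediate at finite depth and passes to the limit. We obtain $\mathsf D_p\ge\lambda\E\mathsf D_{\mathrm{Bin}(p,s)}-C_1p$. Iterating, and using $\lambda s\ge2$,
\begin{equation}\label{amplify}
\mathsf D_p\ge\lambda^j\big(\E\,\mathsf D_{\mathrm{Bin}(p,s^j)}-C_1ps^j\big)\qquad(j\ge0).
\end{equation}

At any finite depth, the sequence $T_2,T_3,\dots$ determines the conditional law of $T_1$ given $T_0$, by the law of large numbers. Hence $I_m\uparrow I(T_1;T_0)$. Since $s>\alpha$ and $\lambda$ is large, \cite[Theorem 1.1(ii)]{MM} with $s'=1$ provides a one-sided test for the pair $(T_1,T_0)$. So $I(T_1;T_0)=\infty$, and $\mathsf D_m/m\to\infty$.

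Choose $C_2\ge1$ with $\mathsf D_m\ge(C_1+2)m-C_2$ for all $m\ge0$. For $p\ge C_2$, take the largest $j$ with $ps^j\ge C_2$ in \eqref{amplify}. This gives $\mathsf D_p\ge p(\lambda s)^j\ge cp^{1+\beta}$, and \eqref{sandwich} applies again. Smaller $p$ are covered by $I_p\ge I_2>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{graph}]
Choose $m=\lfloor n^{1/10}\rfloor$ independent uniform master vertices as decoys. The master balls around $v$ and the decoys have expected total size $O(n^{1/5})$, so with high probability their total size is at most $n^{1/4}$. While exploring that many vertices, the probability of a collision and the total error in the Poisson approximation are $O(n^{-1/2})$. The balls can therefore be coupled, with error $o(1)$, to the first $h$ generations of independent $\GW_\lambda$ trees. This error does not depend on $p$.

In the tree model, present the true $T_1$ and the $m$ decoy trees in random order, together with $T_2,\dots,T_p$. The information that these data carry about the position of $T_1$ is at most $I_p$. By Fano's inequality, $T_1$ has the strictly largest score with probability at most $(I_p+\log2)/\log(m+1)$.

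On the event $\operatorname{rank}(v)\le\sqrt n$, the true vertex scores strictly above all the decoys with conditional probability at least $1-m/\sqrt n$. Theorem \ref{info} now gives the claim.
\end{proof}

\appendix

\section{Some facts on Poisson integrals}\label{poisson}

We refer to \cite[Chapters 4, 12 and 18]{LP}. Let $N$ be a Poisson process with intensity $\Lambda\pi$, where $\pi$ is a probability measure. The integrals $J_m$ are obtained by polarisation from
\[
\cE(g)=e^{-\Lambda\pi(g)}\prod_{x\in N}(1+g(x))=\sum_m\frac{J_m(g^{\otimes m})}{m!}.
\]
Their ranges are orthogonal and span $L^2$, and $\|J_m(g)\|_2^2=m!\Lambda^m\|g\|_2^2$ for symmetric $g$. Moreover,
\begin{equation}\label{product}
\E\prod_{i=1}^b\cE(g_i)=\exp\Big(\Lambda\sum_{A\subseteq[b],\,|A|\ge2}\pi\Big(\prod_{i\in A}g_i\Big)\Big).
\end{equation}
Taking coefficients gives the diagram formula. A joint moment of integrals is a sum over partitions of their arguments, in which each block has at least two elements and at most one from each integral. Each block contributes $\Lambda$ times the mean of the product of its functions.

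Suppose the root of $\tau$ has subtrees $\sigma_1,\dots,\sigma_m$, and let $b$ be even and $\lambda\ge1$. The diagram formula and H\"older's inequality give $\E f_\tau^b\le(bm)^{bm}\prod_l\|f_{\sigma_l}\|_b^b$. By induction,
\begin{equation}\label{moments}
\|f_\tau\|_b\le(b|\tau|)^{|\tau|}.
\end{equation}

If the points of $N$ receive independent colours with probabilities $a_b$, and $\cE^b$ refers to the process of colour $b$, then directly from the definition
\begin{equation}\label{colour}
\E\Big[\prod_b\cE^b(g_b)\Bigm|N\Big]=\cE\Big(\sum_ba_bg_b\Big).
\end{equation}
In the same way $\E[\cE(g)(T_1)\mid T_0]=\cE(s\bar g)(T_0)$, where $\bar g(x)=\E[g(T_1)\mid T_0=x]$. This proves \eqref{thin} by induction. Finally, Mecke's formula shows that convolving the law of $N$ with $\int g(x)\mathop{*}_{l\le m}(\delta_{\{x_l\}}-\delta_\emptyset)\,\pi^{\otimes m}(dx)$ produces the density
\begin{equation}\label{mecke}
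\Lambda^{-m}J_m(g).
\end{equation}

\section{Proof of Lemma \ref{first}}

Take two independent Poisson processes of intensity $2\Lambda\GW_\lambda$, and give their points independent uniform signs $\epsilon$. Sums over $x$ and $y$ run over these two processes. Then $\Phi_1^\Lambda(K)$ is the conditional expectation of $\Lambda^{-1}\sum_{x,y}\epsilon_x\epsilon_yK(x,y)$ given the positive points. Use Lemma \ref{norm}(ii), weights that ignore the signs, and Khintchine's inequality in each variable. We get
\[
\|\Phi_1^\Lambda(K)\|_{p,r}\le Cp\|S(K)\|_{p,r},\qquad S(K)=\Lambda^{-1}\Big(\sum_{x,y}|K(x,y)|^2\Big)^{1/2},
\]
and the same with $2$ in place of $r$.

By homogeneity, assume that $K=H\,(v\otimes w)^{1/r-1/p}$ with $\|H\|_p,\E v,\E w\le1$. Put
\[
\theta=\frac{1/r-1/p}{1/2-1/p}\in[\tfrac12,1],\qquad V=\Lambda^{-1}\sum_xv(x)^\theta,\qquad W=\Lambda^{-1}\sum_yw(y)^\theta .
\]
H\"older's inequality gives $S(K)\le(\Lambda^{-2}\sum_{x,y}|H|^p)^{1/p}(VW)^{1/2-1/p}$. With weights proportional to $V^{1/\theta}$ and $W^{1/\theta}$, this yields
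\begin{equation}\label{square}
\|S(K)\|_{p,r}\le4^{1/p}\big(\|V\|_{1/\theta}\|W\|_{1/\theta}\big)^{1/2-1/p}.
\end{equation}
With $2$ in place of $r$ we have $\theta=1$, and the right side is at most $2$. This proves the first claim.

For the second, put $b=1/\theta\in(1,2]$. Mecke's formula and the concavity of $u\mapsto u^{b-1}$ give $\E V^b\le(\E V)^b+2\Lambda^{1-b}$. Hence $\|V\|_b\le\E V+2\Lambda^{\theta-1}\le4$, and likewise for $W$.

Let $t=\Lambda^{1/12}$. For the part of $K$ where $v(x)>t$, the sum defining $V$ can be restricted to such $x$. Then $\E V\le2t^{\theta-1}$, so \eqref{square} is at most $Ct^{(\theta-1)(1/2-1/p)}=Ct^{-\eta}$. The part where $w(y)>t$ is treated in the same way.

The remaining part $K^0$ satisfies $\|K^0\|_p\le t$. Since $p/2\ge3/2$, the Marcinkiewicz--Zygmund inequality shows that an average of $k$ independent copies of a variable $Y$ is within $C\sqrt p\,k^{-1/3}\|Y\|_{p/2}$ of its mean in $L^{p/2}$. Condition on the numbers of points, and apply this to $|K^0|^2$ in each variable in turn. These numbers have $L^{p/2}$ norm at most $C\Lambda$, because $\Lambda\ge p$. Thus
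\[
\|S(K^0)\|_p^2\le C\|K\|_2^2+C\sqrt p\,\Lambda^{-1/3}t^2 .
\]
Adding the three parts proves the lemma.\qed

\section{Proof of Lemma \ref{small}}

Let $b\in\{p,p+1\}$ be even. There are $d=\lambda^{o(1)}$ trees $\sigma$ with at most $k_1$ vertices. By \eqref{moments}, each has $\|f_\sigma\|_b=\lambda^{o(1)}$.

(a) Let $\sigma_1,\dots,\sigma_m$ list $\gamma$, and put $k=\sum_l|\sigma_l|\ge m$. Split the process into $m$ equally likely colours. Let $Y_l$ be the compensated sum of $f_{\sigma_l}$ over colour $l$, normalised to have variance one. By \eqref{colour},
\[
F_\gamma^\Lambda=\sqrt{m^m/\gamma!}\;\E[Y_1\cdots Y_m\mid N].
\]
The $Y_l$ are independent, and $\E Y_l^4=3+m\|f_{\sigma_l}\|_4^4/\Lambda\le4$. Since $\cO(1/4)\le1$, the multinomial theorem gives $m!/\gamma!\le4^k$. Therefore $\|F_\gamma^\Lambda\|_4\le e^{m/2}2^k2^{m/2}\le5^k$.

(b) Write $\Phi$ for the kernel in question. By \eqref{diag},
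\begin{equation}\label{bth}
\E|\Phi|^b\le\sum_{|\gamma^1|=\dots=|\gamma^b|=m}\ \prod_i|\rho|^{\gamma^i}\Big(\E\prod_iF^\Lambda_{\gamma^i}\Big)^2 .
\end{equation}
We evaluate this in the complex Gaussian representation of Fock space \cite{Janson}. For $w\in\mathbb C^{bd}$, set $g_i=\sum_\sigma w_{i\sigma}|\rho_\sigma|^{1/2}f_\sigma$ and $\Psi(w)=\E\prod_i\cE(g_i/\sqrt\Lambda)$. Let $\Psi_{bm}$ be the homogeneous part of degree $bm$ of this entire function. For a standard complex Gaussian vector $w$, the monomials $w^\gamma/\sqrt{\gamma!}$ are orthonormal. So \eqref{bth} is at most $\E|\Psi_{bm}(w)|^2$.

Under the law tilted by $|\Psi_{bm}|^2$, the variable $|w|^2$ has a Gamma distribution with mean $bm+bd\le2bD$. Homogeneous polynomials of different degrees are orthogonal on centred balls. By Markov's inequality, therefore,
\[
\E|\Psi_{bm}(w)|^2\le2\,\E\big[|\Psi(w)|^2;\ |w|^2\le4bD\big].
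\]
On this ball, $\sum_i\|g_i\|_b\le\lambda^{1/8+o(1)}$. The terms of \eqref{product} with $|A|\ge3$ then total at most $\sum_{j\ge3}\Lambda^{1-j/2}\lambda^{j(1/8+o(1))}=o(1)$.

The terms with $|A|=2$ sum to $\frac12w^\top Uw$, where $U$ is real symmetric. For each $\sigma$, it has the eigenvalue $(b-1)|\rho_\sigma|\le1/2$ once and the eigenvalue $-|\rho_\sigma|$ with multiplicity $b-1$. Hence
\[
\E|\Phi|^b\le3\,\E\big|e^{w^\top Uw/2}\big|^2=3\det(\mathrm{Id}-U^2)^{-1/2}\le3\exp\Big(b^2\sum|\rho_\sigma|^2\Big).
\]
Taking $b$th roots proves (b).\qed

\section{Proof of Lemma \ref{gauss}}

We use the Gaussian limit identified in \cite{GMS}. Let $(Z_\sigma)$ be independent standard normal variables. If $\tau$ has root subtrees $\gamma$, let $H_\tau(Z)=\prod_\sigma\mathrm{He}_{\gamma_\sigma}(Z_\sigma)/\sqrt{\gamma_\sigma!}$, where $\mathrm{He}_k$ is the Hermite polynomial.

By \eqref{moments}, only pairings survive in the diagram formula as $\lambda\to\infty$. So the variables $Y_\sigma=J_1(f_\sigma)/\sqrt\lambda$ converge jointly to $(Z_\sigma)$, and $f_\tau-H_\tau(Y)\to0$ in every $L^b$. By Skorokhod's representation, any finite family can be coupled so that $f_\tau\to H_\tau(Z)$ in $L^p$. By Lemma \ref{norm}(ii) and (iv), the norm of each finite combination of the $Q_j$ converges to that of the same combination of $Q_j^\infty=\sum_{e(\tau)=j}H_\tau\otimes H_\tau$. In particular, $\|Q_j^\infty\|_{p,2}\le Ms_2^{-j}$.

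Now condition on the coordinates with $|\sigma|\le k$. This fixes $Q_j^\infty$ for $j\le k$. By Mehler's formula it sends $\sum_js^jQ_j^\infty$ to $\bigotimes_{|\sigma|\le k}\mathcal M_{s^{|\sigma|}}$, where
\[
\mathcal M_\rho(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big).
\]
It follows that
\[
\Big\|\sum_{j\le k}s^jQ_j^\infty\Big\|_{p,2}\le\prod_{|\sigma|\le k}\|\mathcal M_{s^{|\sigma|}}\|_{p,2}+M\sum_{j>k}(s/s_2)^j .
\]
In view of \eqref{otter}, it remains to show that $\|\mathcal M_\rho\|_{p,2}\le(1-\rho^2)^{-(p-1)/2}$.

Put $t=\rho^2$ and $b=pt/(1+(p-1)t)$, and use the weights $v(x)=w(x)=\sqrt{1-b}\,e^{bx^2/2}$. A Gaussian integral gives
\[
\|\mathcal M_\rho\|_{p,2}^p\le(1-t)^{-p/2}(1-b)^{1-p/2}(A^2-B^2)^{-1/2},
\]
where
\[
A=\frac{1+(p-1)t}{1-t}+\frac{(p-2)b}2,\qquad B=\frac{p\rho}{1-t}.
\]
Expanding the square shows that $A^2-B^2=1+(p-2)^2b^2/4\ge1$. Also $1-b=(1-t)/(1+(p-1)t)\ge(1-t)^p$. The bound is therefore at most $(1-t)^{-p(p-1)/2}$, as required.\qed

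\end{document}
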